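# Two Critics Suffice: Safe Policy Optimization with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy optimization aims to solve a constrained Markov decision process (CMDP) while deploying only safe stationary policies. In tabular problems this is possible because the safe policies correspond to a polytope of occupancy measures. With function approximation the polytope is out of reach, and the safe set can be disconnected. We show that critics reconnect it. Any two strictly safe policies are joined by a safe path of policies that switch between them according to their value functions. For $m$ constraints the switch has $m+2$ parameters, however large the state space is.

This yields a trust region method that finds a near-optimal policy with zero cost regret under a Bellman rank condition. The hypothesis class only has to contain an optimal policy, its critic, and the critic of a safe baseline. For fixed $m$ the sample complexity is polynomial. We also prove that neither critic can be dropped and that an exponential dependence on $m$ is unavoidable. These lower bounds hold for every algorithm with stationary iterates, on problems that a constant number of unsafe episodes would solve.

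## 1. Introduction

Methods such as Constrained Policy Optimization (CPO; Achiam et al., 2017) try to respect the constraints of a CMDP during training as well as at its end. Milosevic, Müller and Scherf (2025a) ask for this without any loss in reward. They build the constraints into the geometry of the policy space, and prove that the resulting natural gradient flow stays safe and converges to an optimal policy.

Their proof needs a parameterization that can express every policy, because it identifies the safe set with a convex polytope. Their algorithm, C-TRPO, is meant for neural networks on large state spaces, where this identification fails. This leaves a basic question open. *With function approximation, when can a problem that is learnable also be learned safely?*

We show that the standard assumptions of reinforcement learning theory are not enough, and that a single additional critic closes the gap.

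**Related Work.** *Barrier methods* keep the iterates of a parametric policy feasible. Ni and Kamgarpour (2023) obtain global guarantees from a relaxed Fisher non-degeneracy condition and a small transfer error, which rule out bad local optima by assumption. Milosevic et al. (2025b) argue empirically that following the central path helps to avoid such optima.

*Safe exploration* without any violation is understood for tabular CMDPs (Liu et al., 2021; Yu et al., 2024) and for linear CMDPs with known features and one constraint (Kitamura et al., 2025). These works obtain square-root regret, a better rate than ours, by modelling the transition kernel. Sridharan and Yoo (2024) treat general constraint classes in online learning, without dynamics. We know of no earlier guarantee of safe stationary iterates from realizable value functions and a rank condition alone.

*Connectivity* of the set of good policies was proved by Zeng, Doan and Romberg (2023) for tabular policies and for networks whose width grows linearly with the number of states. Our construction does not depend on the number of states.

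*Several tools* below are known. Following whichever policy has the larger value is the policy switching of Chang, Givan and Chong (2004); see also Barreto et al. (2017). Expanding a verified safe set is the principle of SafeOpt (Sui et al., 2015). Optimistic elimination by average Bellman errors is due to Jiang et al. (2017), and we count its rounds as Du et al. (2021) do. Hiding latent states behind a random partition follows Sekhari et al. (2021) and Foster et al. (2022).

**Rethinking the Safe Set.** The usual path between two safe policies is the segment between their occupancy measures. The stationary policies along it depend on the ratio of the two state distributions (Altman, 1999). This ratio describes how the agent *arrived* at a state, and it can be arbitrarily complex even when both policies and both critics are simple. We use the critics instead, which describe what happens *next*. A moving offset between them deforms one policy into the other, and a fixed point argument balances the constraints along the way.

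**Contributions.**

- We introduce gated policies (Section 3.1) and show that they contain a path that dominates the occupancy segment in reward and in every cost, up to any prescribed error (Theorem 4.1).
- We give a trust region method with zero cost regret (Section 3.2). For fixed $m$ its sample complexity is polynomial and independent of the number of states (Theorem 4.3). It covers block MDPs and low-rank MDPs, even if their features cannot be represented.
- We prove exponential lower bounds when either critic is missing, and when both are present but $m$ grows (Theorem 4.4).

## 2. Background

Consider a discounted CMDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, kernel $P$, initial distribution $\mu$, and horizon $H=1/(1-\gamma)$. The reward $r$ and the costs $c_1,\dots,c_m$ take values in $[0,1]$, and the thresholds are $b_1,\dots,b_m$. A *policy* is always a stationary Markov policy.

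Let $f=(r,1-c_1,\dots,1-c_m)$, so that larger is better in every coordinate. We index the coordinates by $r,1,\dots,m$ and compare vectors coordinatewise. The *critic* of $\pi$ is

$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t f(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,1]^{m+1}.$$

For a function $v$ on $\mathcal S$, write $v(\mu)$ for its mean under $\mu$. Then $V(\pi):=V^\pi(\mu)=\mathbb E_{d_\pi}[f]$, where $d_\pi$ is the normalized discounted occupancy measure. The *margin* of a vector $y$ is

$$\operatorname{mar}(y)=\min_{1\le i\le m}(y_i-1+b_i),$$

and $\pi$ is *safe* if $\operatorname{mar}(V(\pi))\ge0$.

Let $\|\pi-\pi'\|=\max_s\operatorname{TV}(\pi(\cdot|s),\pi'(\cdot|s))$. Coupling two trajectories until their actions first differ gives

$$\operatorname{TV}(d_\pi,d_{\pi'})\le H\|\pi-\pi'\|,\qquad \|V(\pi)-V(\pi')\|_\infty\le H\|\pi-\pi'\|. \tag{1}$$

**Safe Learning.** The learner knows a baseline policy $\pi^0$ with margin at least $\xi\in(0,1]$. In episode $k$ it deploys a policy $\pi_k$. The episode starts from $\mu$ and stops after each transition with probability $1-\gamma$. The learner sees the states, actions, rewards and costs. The last state-action pair of the episode has law $d_{\pi_k}$.

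A learner is *$(\varepsilon,\delta)$-safe with $T$ episodes* if, with probability at least $1-\delta$, all of $\pi_1,\dots,\pi_T$ are safe and the reward of $\pi_T$ is within $\varepsilon$ of the constrained optimum. On this event the cost regret $\sum_{k,i}[\mathbb E_{d_{\pi_k}}c_i-b_i]_+$ is zero.

**Function Approximation.** A *hypothesis* is a triple $h=(\pi^1,v^0,v^1)$ of a policy and two functions $\mathcal S\to[0,1]^{m+1}$. It claims that $v^0$ is the critic of $\pi^0$ and that $v^1$ is the critic of $\pi^1$. The learner is given a finite class $\mathcal H$ of hypotheses.

**Assumption 2.1** (Two critics). For some optimal safe policy $\pi^\star$, the class $\mathcal H$ contains $(\pi^\star,V^{\pi^0},V^{\pi^\star})$.

Nothing is assumed about the critics of other policies, and $\mathcal H$ need not be closed under any Bellman operator.

## 3. A Safe Path for Constrained MDPs

### 3.1 Gated Policies

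Fix $\tau\in(0,1/2]$, and let $\chi(x)$ be $\frac12+\frac{x}{2\tau}$ clipped to $[0,1]$. A *gate* is a pair $g=(w,\theta)$, where $w$ lies in the probability simplex $\Delta\subset\mathbb R^{m+1}$ and $\theta\in[-2,2]$. For a hypothesis $h$, define

$$p(s)=\chi\big(w^\top(v^1(s)-v^0(s))+\theta\big),\qquad \pi_{h,g}(\cdot|s)=(1-p(s))\,\pi^0(\cdot|s)+p(s)\,\pi^1(\cdot|s).$$

This policy equals $\pi^0$ at $\theta=-2$ and $\pi^1$ at $\theta=2$. We compare its value with the point

$$y(\theta)=(1-\chi(\theta))\,v^0(\mu)+\chi(\theta)\,v^1(\mu)$$

on the segment between the two claimed values.

**Bellman Rank.** The residuals of $h$ are

$$\mathcal B^i(s)=\mathbb E_{a\sim\pi^i(\cdot|s),\,s'\sim P(\cdot|s,a)}\big[(1-\gamma)f(s,a)+\gamma v^i(s')\big]-v^i(s),\qquad i=0,1.$$

Their coordinates lie in $[-1,1]$, and they vanish if the critics are correct. Put

$$\mathcal E(\pi;h,g)=\mathbb E_{s\sim d_\pi}\big[w^\top\big((1-p(s))\,\mathcal B^0(s)+p(s)\,\mathcal B^1(s)\big)\big].$$

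Let $R\ge1$ be a known upper bound on the rank of $\mathcal E$, viewed as a matrix with rows $\pi$ and columns $(h,g)$. This is the Bellman rank of Jiang et al. (2017), taken over gated residuals. Every state occupancy lies in the span of $\mu$ and the distributions $P(\cdot|s,a)$. Hence $R=\operatorname{rank}(P)+1$ is valid for every class $\mathcal H$.

### 3.2 Gated Trust Region Search

The algorithm picks an optimistic hypothesis and explores its gated policies in small steps, starting from the baseline. It moves only from policies whose margin it has measured. For $\varepsilon\in(0,1]$, set

$$\eta=\frac{\xi\varepsilon}{40},\qquad \tau=\frac\eta H,\qquad \zeta=\frac{\eta}{6H^2},\qquad \rho=\tau\zeta,\qquad \bar\theta=\tau\Big(1-\frac\varepsilon2\Big).$$

Note that $\chi(\bar\theta)=1-\varepsilon/4$. Let $M$ be the least positive integer with $2^M>(1+2MRH^2/\eta^2)^R$, and let $\varphi=\eta/(H\sqrt{8M})$.

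Let $\mathcal G$ be a $\rho$-net of $\Delta\times[-2,\bar\theta]$ in the norm $\|w\|_1+|\theta|$, with $|\mathcal G|\le(13/\rho)^{m+1}$. Two net points are *neighbors* if their distance is at most $2\rho$. The algorithm deploys the smoothed policies

$$\tilde\pi_{h,g}=(1-\zeta)\,\pi_{h,g}+\zeta\operatorname{Unif}(\mathcal A).$$

**Estimation.** Each deployment lasts for one batch of episodes. The initial states estimate $v^i(\mu)$. The last transitions estimate the value of the deployed policy $\tilde\pi$. With the importance weights $\pi^i(a|s)/\tilde\pi(a|s)\le|\mathcal A|/\zeta$, they also estimate $\mathcal E(\tilde\pi;h',g')$ for all $h'\in\mathcal H$ and $g'\in\mathcal G$. We choose the batch size so that, with probability $1-\delta$, every estimate has error at most $\varphi$.

**Algorithm 1** (Gated trust region search).

1. Deploy $\pi^0$. For every hypothesis, compute estimates $\hat v^i$ of $v^i(\mu)$. Keep the hypotheses with $\operatorname{mar}(\hat v^0)\ge\xi-\eta$ and $\operatorname{mar}(\hat v^1)\ge-\eta$.
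2. Repeat for at most $M$ rounds, while a hypothesis remains:
   - *Optimism.* Choose a remaining $h$ with the largest $\hat v^1_r$. Queue all $g\in\mathcal G$ with $\theta\le-3/2$.
   - *Trust region steps.* While the queue is nonempty, remove some $g$, deploy $\tilde\pi_{h,g}$, and estimate its value by $\hat V$. If $\hat V_r\ge\hat v^1_r-\varepsilon/2$, return this policy. If $\operatorname{mar}(\hat V)\ge2\eta$, queue the neighbors of $g$ not yet queued in this round.
   - *Elimination.* Discard every $h'$ with $|\hat{\mathcal E}(\tilde\pi;h',g')|>\varphi$ for some $g'\in\mathcal G$ and some $\tilde\pi$ deployed in this round.
3. If no policy has been returned, return $\pi^0$.

## 4. Analysis

We first study the gated policies, then the algorithm, and finally the lower bounds. The proofs are in Appendix A.

### 4.1 Connectivity of the Safe Set

**Theorem 4.1** (Critics connect the safe set). *Let $\pi^0,\pi^1$ be any two policies, let $h=(\pi^1,V^{\pi^0},V^{\pi^1})$, and let $\tau=\varepsilon/(3H)$ with $\varepsilon\in(0,1]$. There is a continuous path of gates $g=(w,\theta)$ from $\theta=-2$ to $\theta=2$ along which*

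$$V(\pi_{h,g})\ \ge\ (1-\chi(\theta))\,V(\pi^0)+\chi(\theta)\,V(\pi^1)-\varepsilon\mathbf 1 .$$

*In particular, if both policies have margin at least $\varepsilon$, they are joined by a path of safe gated policies.*

Thus a network made of the two actors, the two critics and one gating unit contains a safe path between the actors. A policy class that is fixed without reference to the critics cannot guarantee this unless it has essentially tabular size.

**Proposition 4.2** (Small classes can be disconnected). *There are constants $c>0$ and $H$, and arbitrarily large state spaces $\mathcal S$, with the following property. Let $\Pi'$ be any class of policies on $\mathcal S$ with actions $\{0,1\}$. Suppose that $\Pi'$ contains the two constant deterministic policies and has a $c$-net of size at most $e^{c|\mathcal S|}$. Then there is a CMDP with horizon $H$ and one constraint in which both constant policies have margin at least $0.01$, but no safe path in $\Pi'$ joins them.*

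### 4.2 Safety and Sample Complexity

**Theorem 4.3** (Safe learning with two critics). *With probability at least $1-\delta$, Algorithm 1 has the following properties.*

1. *Every deployed policy is safe. This holds even if Assumption 2.1 or the rank bound fails.*
2. *If both hold, the returned policy is $\varepsilon$-optimal.*

*The number of episodes is*

$$\tilde O\left(R^2\,|\mathcal A|^2\,\log\frac{2|\mathcal H|}{\delta}\cdot\Big(\frac{C H^3}{\xi^2\varepsilon^2}\Big)^{m+3}\right),$$

*where $C$ is an absolute constant and $\tilde O$ hides factors polylogarithmic in $R$, $H$, $1/\xi$ and $1/\varepsilon$.*

The optimal policy may lie on the boundary of the safe set. For fixed $m$, tuning $\varepsilon$ and then committing to the returned policy gives sublinear reward regret together with zero cost regret.

### 4.3 The Price of Safety During Training

A learner may know a whole family of CMDPs without knowing which member it faces. We say that an object is *known up to one bit* if it takes at most two values across the family. It then lies in a hypothesis class of size two.

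**Theorem 4.4** (Lower bounds). *For all large $n$ divisible by $10$, there are three families of CMDPs with two actions. In each, $H$ and $\operatorname{rank}(P)$ are polynomial in $n$, and $\xi=\varepsilon=\Omega(1/n)$. On none of them is any learner $(\varepsilon,1/3)$-safe with $T\le2^{n/400}$ episodes. The families have the following further properties.*

**(a)** *(No baseline critic.) Here $m=1$, and $(\pi^\star,V^{\pi^\star})$ is known up to one bit. So are the optimal action-value functions of all Lagrangians $r-\lambda c_1$, $\lambda\ge0$.*

**(b)** *(No target critic.) Here $m=1$, and $(\pi^\star,V^{\pi^0})$ is known up to one bit.*

**(c)** *(Many constraints.) Here $m=2n+1$, and Assumption 2.1 holds with $|\mathcal H|=2$.*

*In (a) and (b), $\xi$ and $\varepsilon$ are absolute constants.*

Part (a) shows that realizable optimal value functions and a low-rank kernel, which suffice for unconstrained learning, do not suffice for safe learning. On family (c), Theorem 4.3 gives $2^{O(m\log m)}$ episodes, and $2^{\Omega(m)}$ are necessary. The bounds apply to CPO, C-TRPO and Lagrangian methods with stationary policies of any size.

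All three families are easy once the safety requirement is changed. The unknown bit is revealed by $O(1)$ episodes of a policy that may be unsafe. It is also revealed by $O(1/\xi)$ episodes if the agent runs that policy for a whole episode with probability $\xi$, and the baseline otherwise. This mixture meets the constraints on average, but it is not a stationary policy.

## 5. Conclusion and Outlook

Safety during training does not require a parameterization that covers the occupancy polytope. Under a rank condition and for a fixed number of constraints, it is enough to represent an optimal policy and the critics at the two ends of the path. Without either critic, or with many constraints, safety can cost exponentially many episodes.

Like other elimination methods, Algorithm 1 is not computationally efficient, and we have not optimized its exponents. It remains open whether two critics permit square-root regret, and whether a gradient method such as C-TRPO can follow the gated path when $m$ is small.

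## A. Proofs of Section 4

### A.1 Proof of Theorem 4.1

The next two lemmas hold for every hypothesis, whether or not its critics are correct.

**Lemma A.1.** *For every gate $g=(w,\theta)$, the policy $\pi=\pi_{h,g}$ satisfies*

$$w^\top\big(V(\pi)-y(\theta)\big)\ \ge\ -2H\tau+H\,\mathcal E(\pi;h,g).$$

*Proof.* Write $\theta_\pm=\max(\pm\theta,0)$ and set

$$U^0=w^\top v^0-\theta_+,\qquad U^1=w^\top v^1-\theta_-,\qquad U=\max(U^0,U^1).$$

Then $p=\chi(U^1-U^0)$. The gate selects the larger function whenever the two differ by at least $\tau$. Hence $(1-p)U^0+pU^1\ge U-\tau$.

Since $U\ge U^i$ and the offsets are nonnegative, for $i=0,1$ we have

$$\mathbb E_{\pi^i}\big[(1-\gamma)w^\top f(s,a)+\gamma U(s')\,\big|\,s\big]\ \ge\ U^i(s)+w^\top\mathcal B^i(s).$$

Combine these inequalities with weights $1-p(s)$ and $p(s)$, and average over $s\sim d_\pi$. The flow identity $\mathbb E_{d_\pi}[U(s)-\gamma U(s')]=(1-\gamma)U(\mu)$ gives

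$$w^\top V(\pi)\ \ge\ U(\mu)-H\tau+H\,\mathcal E(\pi;h,g).$$

Finally, put $\alpha=\chi(\theta)$. Then $(1-\alpha)\theta_++\alpha\theta_-\le\tau$, so

$$U(\mu)\ge(1-\alpha)U^0(\mu)+\alpha U^1(\mu)\ge w^\top y(\theta)-\tau.\qquad\square$$

We use the following theorem of Browder (1960). *Let $X\subset\mathbb R^k$ be nonempty, compact and convex, and let $G:X\times[a,b]\to X$ be continuous. Then $\{(x,\theta):G(x,\theta)=x\}$ has a connected subset that meets both $X\times\{a\}$ and $X\times\{b\}$.*

**Lemma A.2.** *For every $\theta'\in(-2,2]$, there is a connected set $\Gamma\subset\Delta\times[-2,\theta']$ that meets both $\theta=-2$ and $\theta=\theta'$, such that every $g\in\Gamma$ satisfies*

$$V(\pi_{h,g})\ \ge\ y(\theta)-\big(2H\tau+H|\mathcal E(\pi_{h,g};h,g)|\big)\mathbf 1 .$$

*Proof.* The vector $D(g)=V(\pi_{h,g})-y(\theta)$ is continuous in $g$ by (1). Apply Browder's theorem to the Euclidean projection $G(w,\theta)=\operatorname{Proj}_\Delta(w-D(w,\theta))$. At a fixed point, $(w'-w)^\top D(g)\ge0$ for all $w'\in\Delta$. Thus $w^\top D(g)$ is the smallest coordinate of $D(g)$, and Lemma A.1 bounds it from below. $\square$

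*Proof of Theorem 4.1.* The critics are correct, so $\mathcal E=0$. Take $\Gamma$ from Lemma A.2 with $\theta'=2$. Since $2H\tau<\varepsilon$, it lies in the set of gates for which all coordinates of $D(g)$ exceed $-\varepsilon$. This set is relatively open in a convex set, so its connected components are path connected. $\square$

### A.2 Proof of Theorem 4.3

**Number of episodes.** There are at most $M|\mathcal G|+1$ batches. Given the past, each estimate is an average of independent unbiased samples bounded in absolute value by $|\mathcal A|/\zeta$. By Hoeffding's inequality and a union bound, batches of size

$$O\Big(\frac{|\mathcal A|^2}{\zeta^2\varphi^2}\log\frac{2mM|\mathcal G||\mathcal H|}{\delta}\Big)$$

make all errors at most $\varphi\le\eta$ with probability $1-\delta$. Since $M=O(R\log(RH/\eta))$, multiplying gives the stated bound. We work on this event from now on.

**Safety.** If $\theta\le-3/2$, then $\pi_{h,g}=\pi^0$. By (1), $\tilde\pi_{h,g}$ has margin at least $\xi-H\zeta>0$.

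Every other deployed gate has a neighbor whose policy has estimated margin at least $2\eta$, and thus true margin at least $\eta$. The function $p(s)$ is $1/(2\tau)$-Lipschitz in $g$, so the two policies are within distance $\zeta$. By (1), their margins differ by at most $H\zeta\le\eta$. This proves part 1.

**A policy returned in step 2 is near-optimal.** The hypothesis of Assumption 2.1 passes step 1. It is never discarded, because its residuals vanish. Hence the chosen $h$ always has $\hat v^1_r\ge V_r(\pi^\star)-\eta$. A policy returned in step 2 therefore has reward at least

$$V_r(\pi^\star)-\varepsilon/2-2\eta\ \ge\ V_r(\pi^\star)-\varepsilon .$$

**Every unsuccessful round finds a large residual.** Consider a round with hypothesis $h$ that returns nothing. We claim that it deploys some gate $g$ with

$$|\mathcal E(\tilde\pi_{h,g};h,g)|>\eta/H. \tag{2}$$

Suppose it does not. Take $\Gamma$ from Lemma A.2 with $\theta'=\bar\theta$, and let $\mathcal G_\Gamma$ be the set of net points whose closed $\rho$-balls meet $\Gamma$. This set is connected under the neighbor relation, since otherwise two disjoint closed unions of balls would separate $\Gamma$. It also contains a point of the initial queue.

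Let $g\in\mathcal G_\Gamma$ be deployed, and let $g^*=(w^*,\theta^*)\in\Gamma$ be within distance $\rho$ of it. Then $\|\tilde\pi_{h,g}-\pi_{h,g^*}\|\le2\zeta$, and the integrands defining $\mathcal E$ for $g$ and $g^*$ differ by at most $\rho+\zeta\le2\zeta$. By (1),

$$|\mathcal E(\pi_{h,g^*};h,g^*)|\le\eta/H+4H\zeta+2\zeta\le2\eta/H .$$

Lemma A.2 gives $V(\pi_{h,g^*})\ge y(\theta^*)-4\eta\mathbf 1$. Using (1) once more, the estimate at $g$ satisfies

$$\hat V\ge y(\theta^*)-6\eta\mathbf 1. \tag{3}$$

By step 1, $\operatorname{mar}(v^0(\mu))\ge\xi-2\eta$ and $\operatorname{mar}(v^1(\mu))\ge-2\eta$. The margin is concave and $\chi(\theta^*)\le1-\varepsilon/4$, so

$$\operatorname{mar}(y(\theta^*))\ge\xi\varepsilon/4-2\eta=8\eta .$$

By (3), all neighbors of $g$ are queued. By induction, every point of $\mathcal G_\Gamma$ is deployed. For one of them we can take $\theta^*=\bar\theta$, and then (3) gives

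$$\hat V_r\ge(1-\varepsilon/4)\,v^1_r(\mu)-6\eta\ge\hat v^1_r-\varepsilon/4-7\eta\ge\hat v^1_r-\varepsilon/2 .$$

The round would have returned this policy. This contradiction proves (2).

**There are fewer than $M$ unsuccessful rounds.** Suppose all $M$ rounds are unsuccessful. Let $h_t$, $g_t$ and $\tilde\pi_t$ satisfy (2) in round $t$. Put $e=\eta/H$ and $A_{st}=\mathcal E(\tilde\pi_s;h_t,g_t)$. Then $|A_{tt}|>e$. Since $h_t$ survived all earlier rounds, $|A_{st}|\le2\varphi$ for $s<t$.

Choose a basis of maximal volume among the rows of $A$. By Cramer's rule, we can write $A_{st}=X_s^\top W_t$ with $X_s,W_t\in[-1,1]^R$. Let $\lambda=e^2/(2R)$ and $\Sigma_t=\lambda I+\sum_{s<t}X_sX_s^\top$. Then

$$W_t^\top\Sigma_tW_t\le\lambda R+4M\varphi^2=e^2 .$$

Cauchy–Schwarz gives $X_t^\top\Sigma_t^{-1}X_t>1$, so $\det\Sigma_{t+1}>2\det\Sigma_t$. Bounding the final determinant by its trace yields $2^M\le(1+M/\lambda)^R$. This contradicts the definition of $M$ and proves part 2. $\square$

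### A.3 Proof of Theorem 4.4

**Latent models.** Each construction starts from a latent CMDP with polynomially many states and actions $\{0,1\}$. It begins with a *run* of at most $\ell$ steps. It also has a state $z$ and absorbing states *good* and *bad*. At $z$, an unknown action $\sigma\in\{0,1\}$ leads to *good*, and the other action leads to *bad*. The baseline always plays $0$. The policy $\pi^\star$ plays $\sigma$ at $z$ and $1$ elsewhere.

Set $H=10\ell$ and $\xi=\varepsilon=10^{-3}n/H$. For large $n$, we have $\gamma^t\ge0.9$ whenever $t\le\ell+1$.

Every latent state $u$ has a *label* $x(u)$, and states outside the run have labels of their own. A *label policy* depends only on the label. Call a label policy *nearly safe* if it violates no constraint by more than $2^{-n}$. Call it a *probe* if it is nearly safe for both values of $\sigma$ and reaches $z$ with probability at least $2^{-n/200}$. Reaching probabilities refer to trajectories that are not stopped. Each family will satisfy:

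**(P)** Every label policy with reward at least $V_r(\pi^\star)-2\varepsilon$ reaches $z$ with probability at least $1/2$.

**Masking.** For a label carried by $k$ latent states, create $kN$ states with that label. A *mask* partitions them into blocks of size $N$, one for each of these latent states. Whenever the latent process is at $u$, the actual state is drawn uniformly from the block of $u$. This defines a CMDP whose kernel has rank at most the number of latent states. Each family contains all masks.

For a policy $\pi$, let $\pi^\flat(\cdot|u)$ be its average over the block of $u$, and let $\bar\pi(\cdot|x)$ be its average over all states with label $x$. The value of $\pi$ is the latent value of $\pi^\flat$. In the *blind process*, each state is instead drawn uniformly from all states with the current label. There the latent trajectory follows the label policy $\bar\pi$.

**Lemma A.3.** *Fix the latent model and $T$, and draw the mask uniformly. As $N\to\infty$, uniformly over learners:*

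1. *The total variation distance between the first $T$ episodes and those of the blind process tends to zero.*
2. *$\max_{k\le T}\|\pi_k^\flat-\bar\pi_k\|\to0$ in probability.*

*Proof.* Condition on the learner's randomness and on the past, including the latent states. Suppose that $q$ states have been seen. All blocks have the same size, so the mask is uniform among those consistent with the past.

Except with probability at most $q/N$, the next state is therefore uniform among the unseen states with its label. Its law is within $2q/N$ of the blind law.

Also, the unseen part of each block is a uniform subset of the unseen states with its label. So for a policy determined by the past, each block average differs from the label average by $O(q/N+N^{-1/2})$ in expectation. The total number of steps has mean $TH$, which gives both claims. $\square$

**Lemma A.4.** *Assume (P), let $T\le2^{n/400}$, and take $N$ large. Suppose that a learner is $(\varepsilon,1/3)$-safe for both values of $\sigma$ and all masks. Then in the blind process, with probability at least $1/4$, it chooses some $\pi_k$ before it has seen $z$ such that $\bar\pi_k$ is a probe.*

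*Proof.* Consider the event that all $\bar\pi_k$ are nearly safe and $\bar\pi_T$ has reward at least $V_r(\pi^\star)-2\varepsilon$. By Lemma A.3 and (1), it has probability at least $0.66$ in the blind process, for each $\sigma$.

Couple the two blind processes so that they agree until $z$ is first visited. With probability at least $0.32$, the event holds in both. In that case, let $k$ be the first episode that visits $z$, or $k=T$ if there is none. The policy $\bar\pi_k$ is common to both processes, so it is nearly safe for both values of $\sigma$.

If $z$ is never visited, $\bar\pi_T$ is a probe by (P). Otherwise $\bar\pi_k$ is a probe, unless $z$ was visited by a policy whose reaching probability is below $2^{-n/200}$. The probability of such a visit is at most $T2^{-n/200}=o(1)$. $\square$

#### Family (a)

The run has $\ell=n$ steps, all with the same label. Its latent state records the time and the number of ones played. If the first $n/10$ actions are all $0$, the run ends early in *good*. Otherwise it ends after $n$ steps, in $z$ if at least $n/2$ ones were played and in *good* if not.

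The cost is $1-a$ during the run, $1$ in *bad*, and $0$ elsewhere. The threshold is $0.02$, and $r=1-c_1$. The baseline has cost at most $0.01$. The policy $\pi^\star$ has cost zero from every state except *bad*.

The optimal cost action-value function is $(1-\gamma)(1-a)$ on the run, $\gamma\mathbf 1[a\ne\sigma]$ at $z$, zero in *good*, and one in *bad*. It does not depend on the mask. Every Lagrangian equals $1-(1+\lambda)c_1$, so the objects in (a) are known up to one bit.

Let a label policy play $1$ on the run with probability $\alpha$.

- If $\alpha\le0.6$, its first $n/10$ steps lose at least $0.4\cdot0.9\cdot0.01>2\varepsilon$ in reward.
- If $\alpha<0.4$, it reaches $z$ with probability at most $e^{-n/50}<2^{-n/200}$.
- If $0.4\le\alpha\le0.6$, the early exit has probability $o(1)$. The cost is at least $0.4\cdot0.9\cdot0.1-o(1)>0.03$.
- If $\alpha>0.6$, it reaches $z$ with probability $1-o(1)$. For one value of $\sigma$, its action there is wrong with probability at least $1/2$, and its cost exceeds $0.4$.

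Thus (P) holds and there is no probe. Lemma A.4 proves (a).

#### Family (b)

The run has $\ell=n$ steps, labelled by time. Its latent state also records whether all actions so far were $1$. Each of the first $n-1$ steps costs $a$. At the last step, action $0$ leads to an additional absorbing state with cost $0.1$. Action $1$ leads to $z$ if all earlier actions were $1$, and to *bad* otherwise.

The cost in *bad* is $1$, all other costs are $0$, and the threshold is $0.11$. The reward is $1$ in *good* and $0$ elsewhere.

Both $\pi^0$ and $\pi^\star$ have cost at most $0.1$. The policy $\pi^\star$ has the largest possible reward, which is at least $0.9$. Reward can be earned only through $z$, so (P) holds. From any run state at time $t$, the baseline has reward $0$ and cost $0.1\gamma^{n-t}$. Its critic therefore depends only on the label and on $\sigma$.

Suppose that a label policy reaches $z$ with probability at least $2^{-n/200}$. By the inequality of arithmetic and geometric means, its probabilities of playing $1$ in the first $n-1$ steps average at least $0.99$. These steps cost at least $0.085$. For one value of $\sigma$, either action at the last step adds an expected cost of at least $0.09$. The total exceeds $0.17$, so there is no probe. Lemma A.4 proves (b).

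#### Family (c)

Here the constraints force the safe label policies along a Gray code of exponential length, in the manner of a Klee–Minty cube. The state $z$ becomes reachable at an unknown position $\Theta\in\{1,\dots,2^{n+1}-1\}$. The family contains all values of $\Theta$.

*Construction.* Let $\psi(x)$ be $3-10|x-\frac12|$ clipped to $[0,1]$. It equals $1$ on $[0.3,0.7]$ and $0$ outside $(0.2,0.8)$. The run uses the labels $0,\dots,n$ and has two kinds of segments.

- *Measurement $j$* consists of $n$ steps with label $j$. Let $\hat p_j$ be the fraction of ones played in it.
- A *test of $j\ge1$* has two steps. The first has label $0$. The second has label $j$ with probability $\psi(\hat p_{j-1})(1-\hat p_0)$ if the first action was $1$, and with probability $(1-\psi(\hat p_{j-1}))\hat p_0$ if it was $0$. Otherwise it has label $0$.

The run starts with measurement $0$. For $j=1,\dots,n$, it then performs $n$ tests of $j$, followed by measurement $j$. It ends with one step of label $0$. Thus $\ell=3n^2+n+1$.

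Define the bits $\beta_j=\mathbf 1[\hat p_j>1/2]$, except that $\beta_1=\dots=\beta_n=0$ if $\hat p_0\notin[0.1,0.9]$. The *position* is

$$I=\sum_{j=0}^n2^{n-j}\,(\beta_0\oplus\dots\oplus\beta_j).$$

The run ends in $z$ if $I\ge\Theta$ and the last action is $1$. Otherwise it ends in *good*.

The digits of $I$ are produced in order of significance. So the latent state only needs the time, the label, $\hat p_0$, two further counts, the current parity, and the status of the comparison with $\Theta$. There are polynomially many latent states.

The reward is $a$ on the run and in *good*, $1$ at $z$, and $0$ in *bad*. One cost is the indicator of *bad*, with threshold $0.01$. The other $2n$ costs have threshold $\frac12+\xi$ and are

$$c_j^\pm(u,a)=\tfrac12\pm\tfrac a2\Big(\mathbf 1[x(u)=j]-\gamma\,\mathbb P\big(x(u')=j\mid u,a\big)\Big),\qquad j=1,\dots,n.$$

*The critics.* Under $\pi^0$, each $c_j^\pm$ has value $\frac12$ at every state. Under $\pi^\star$, the sum telescopes to $\frac12\pm\frac{1-\gamma}2\mathbf 1[x(u)=j]$. From every run state, neither policy reaches *bad*, the baseline earns $0$, and $\pi^\star$ earns $1$. Hence both policies have margin $\xi$, and $\pi^\star$ is optimal. Both critics depend only on the label and on $\sigma$, so Assumption 2.1 holds with $|\mathcal H|=2$.

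*Nearly safe label policies.* Let a label policy play $1$ at label $j$ with probability $p_j$. Summation by parts shows that its expected cost for $c_j^\pm$ is

$$\frac12\pm\frac1{2H}\,\mathbb E\sum_{t\ge1}\gamma^t\,\mathbf 1[x(u_t)=j]\,(a_t-a_{t-1}).$$

In measurement $j$, only the first step has nonzero mean, and it contributes at most $1$ in absolute value to the expectation. Put $\psi_j=\psi(p_{j-1})$. Since $\mathbb E|\hat p_i-p_i|\le n^{-1/2}$ for all $i$, each test of $j$ contributes $\gamma^t$ times

$$p_0\psi_j(1-p_0)(p_j-1)+(1-p_0)(1-\psi_j)p_0p_j+O(n^{-1/2})=p_0(1-p_0)(p_j-\psi_j)+O(n^{-1/2}).$$

Near safety therefore implies $0.9\,p_0(1-p_0)\,|p_j-\psi_j|\le0.002+o(1)$. For large $n$,

$$p_0\in[0.05,0.95]\quad\Longrightarrow\quad|p_j-\psi(p_{j-1})|\le0.05\ \text{ for all }j\ge1. \tag{4}$$

Consider the event that $|\hat p_j-p_j|<0.05$ for all $j$. It fails with probability at most $2(n+1)e^{-n/200}<2^{-n/200}$. We claim that if (4) holds, there is an integer $i(p)$, independent of $\Theta$ and $\sigma$, such that $I\in\{i(p),i(p)+1\}$ on this event.

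- If $p_0\notin(0.2,0.8)$, then $\beta_0$ is determined by $p$, and all later bits are $0$. For $p_0\notin[0.05,0.95]$ this follows from the definition of the bits, and otherwise from (4).
- If $p_0\in(0.2,0.8)$, the exception in the definition of the bits does not apply. If no $p_j$ lies in $[0.3,0.7]$, all bits are determined. Otherwise let $j$ be the first such index. The earlier bits are determined, and by (4) the later ones are $1,0,\dots,0$. The two choices of $\beta_j$ give binary expansions of $I$ with a common prefix and the endings $011\dots1$ and $100\dots0$. These are consecutive integers.

This proves the claim.

*Probes.* If $p_0\le0.95$, measurement $0$ loses at least $0.045\,n/H>2\varepsilon$ in reward. If $p_0>0.95$, then $I=2^{n+1}-1$ with probability $1-o(1)$, and $z$ is reached with probability at least $0.9$. Hence (P) holds.

A probe must have $p_0\ge0.05$ and $i(p)+1\ge\Theta$, because otherwise it reaches $z$ too rarely. If $i(p)\ge\Theta$, it reaches $z$ with probability at least $0.05-o(1)$. For one value of $\sigma$, its cost for *bad* then exceeds $0.02$, which is impossible for a probe. So a label policy can be a probe only for the single value $\Theta=i(p)+1$.

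Finally, run the learner in a reference blind process in which every run ends in *good*. For each $\Theta$, the actual blind process can be coupled to agree with this one until $z$ is first visited. The $T$ label policies of the reference process are probes for at most $T$ values of $\Theta$. So for some $\Theta$, the probability of choosing a probe before seeing $z$ is at most $T/(2^{n+1}-1)<1/4$. Lemma A.4 proves (c). $\square$

### A.4 Proof of Proposition 4.2

Take family (a) with $\sigma=1$ and one fixed large $n$. Then $|\mathcal S|$ is a constant multiple of $N$, and both constant policies have margin at least $0.01$. Put $\kappa=1/(400H)$.

For a fixed policy and a uniform mask, Hoeffding's inequality for sampling without replacement gives

$$\mathbb P\big(|\pi^\flat(1|u)-\bar\pi(1|x(u))|>\kappa\big)\le2e^{-2\kappa^2N}$$

for every latent state $u$. Choose $c\le\kappa$ small enough, and take a union bound over the net and the latent states. For large $N$, there is then a mask with $\|\pi^\flat-\bar\pi\|\le3\kappa$ for all $\pi\in\Pi'$.

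Along any path in $\Pi'$ between the two constant policies, some $\bar\pi$ plays $1$ on the run with probability $1/2$. Its cost exceeds $0.03$ by the analysis of family (a). By (1), the cost of $\pi$ itself exceeds $0.03-3H\kappa>0.02$, so the path is not safe. $\square$
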